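# The price of forgetting in multinomial logistic regression under Kullback-Leibler game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study competitive prediction against multinomial logistic regression with $n$ features, $d$ classes and $k=n(d-1)$ parameters. Kullback-Leibler losses are discounted by a constant factor $\alpha$, and experts pay a quadratic penalty. Dzhamtyrova and Kalnishkan bounded the regret at every trial by a quantity growing like $\frac k2\ln\frac{B^2}{1-\alpha}$, where $B$ bounds the signals. We ask how much regret can be sustained by an adversary who chooses both signals and outcomes. For $n\ge2$ or $d\le3$ we prove that the minimax long-run average of the regret tends to exactly $k$ as $\alpha\to1$ and $B\to\infty$. For small $B$ and $\alpha\to1$ it is close to $k/2$, so strong signals double the price of forgetting. We also bound the smallest frequency of trials with regret at least $r$ that a learner can guarantee. For $k>d$, as $B\to\infty$ and then $\alpha\to1$, it lies between $\min\{1,(k-d)/(r+1)\}$ and $(k+1)/r$. For two classes, a learner can improve on the guarantee of coin tossing uniformly in $B$ if the half-life of the discount exceeds $n$, and cannot if it is at most $n-2$.

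*Keywords:* online learning, competitive prediction, discounted loss, lower bounds, logistic regression, Kullback-Leibler game

## 1. Introduction

In competitive prediction the data may be produced by an adversary, and a learner is judged by its regret, the amount by which its loss exceeds that of the best expert. When old losses are discounted by a factor $\alpha<1$ at each trial, the regret can stay bounded forever. Two questions then arise: how large the regret can become at an unfavourable moment, and how large the adversary can keep it. This paper is about the second question.

Our starting point is the work of Dzhamtyrova and Kalnishkan [1]. They applied the Aggregating Algorithm [2], in the discounted form of [3], to multinomial logistic regression with $k$ parameters. For signals bounded by $B$, their regret bound grows like $\frac k2\ln\frac{B^2}{1-\alpha}$. Without discounting, logarithmic bounds for logistic regression were obtained in [4] and [5], and lower bounds in [5] and [6]. The coefficient of one half per parameter is familiar from universal coding [7]. For exp-concave losses, logarithmic bounds valid for all discount factors at once appear in [8]. Lower bounds under a fixed exponential discount were raised as a question in [3], in the setting of finitely many experts.

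The time average of the discounted regret matters for tracking. In the reduction of dynamic regret to discounted regret [9], it gives the term that is paid for forgetting even when the competitor does not move. For linear regression this term was bounded in [10] by telescoping log-determinants; see also [11]. The closest result for logistic regression is Theorem 3 of [12], which treats two classes with an efficient algorithm. There the term is $\frac{1-\alpha}{\alpha}\,n(1+AX)$ per trial, where $A$ and $X$ bound the norms of experts and signals. We are not aware of a previous determination of its optimal coefficient.

In this paper we show that the optimal average regret tends to $k$ for long memory and strong signals, provided that there are at least two features or at most three classes. The algorithm of [1] attains this value. The upper bound follows quickly from a classical dilation inequality for convex functions, used for similar purposes in [13], [14] and [5]. Our main contribution is the lower bound. A quadratic approximation of the loss suggests $k/2$, and we show that this is indeed the limiting answer for weak signals.

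The factor of two has a geometric origin. Multiplying a loss function by $e^{-s}$ widens a quadratic well by $e^{s/2}$, but widens a well with a linear side by $e^{s}$. The adversary therefore wants linear sides in all $k$ directions. Binary search for a decision boundary, as in [15] and [5], cannot supply all of them, because boundaries do not depend on the norm of the parameter. We use the waiting time for a rare class instead. The regret then comes from a harmonic sum, the one responsible for the infinite parametric complexity of the geometric distribution [16]. The resulting well is linear on one side and exponentially steep on the other. By shrinking the signals slowly, the adversary makes the best expert move along the linear side.

An average could conceal large regrets offset by negative ones. To exclude this, we give a strategy that mixes over learning rates, an idea taken from [17] and [18], and controls the positive part of the regret. A second lower bound, based on binary search, shows that the resulting bound on the frequency of large regret is nearly optimal when the features are many, the signals strong and the memory long.

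## 2. Framework

Outcomes and predictions are probability vectors on $\{1,\dots,d\}$, where $d\ge2$. The vertices of the simplex are $e_1,\dots,e_d$, and the standard basis of $\mathbb R^n$ is $f_1,\dots,f_n$. The loss function is
$$\lambda(y,\gamma)=\sum_{i=1}^d y^{(i)}\ln\frac{y^{(i)}}{\gamma^{(i)}}.$$
An expert is a vector $\theta=(\theta_1',\dots,\theta_{d-1}')'\in\mathbb R^k$, where $k=n(d-1)$, and we put $\theta_d=0$. At a signal $x\in\mathbb R^n$ it gives class $i$ the *score* $\theta_i'x$ and the probability
$$\sigma_i(\theta,x)=\frac{e^{\theta_i'x}}{\sum_{j=1}^d e^{\theta_j'x}}.$$
We fix $\alpha\in(0,1)$ and $B>0$ and use the protocol of [1] with a constant discount.

**Protocol 1.**

> $L_0:=0$, and $L_0^\theta:=0$ for all $\theta$
> for $t=1,2,\dots$
> &emsp;Nature chooses $x_t\in\mathbb R^n$ with $\|x_t\|_\infty\le B$
> &emsp;Learner chooses a prediction $\gamma_t$
> &emsp;Nature chooses an outcome $y_t$
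> &emsp;$\lambda_t:=\lambda(y_t,\gamma_t)$ and $\lambda_t^\theta:=\lambda(y_t,\sigma(\theta,x_t))$
> &emsp;$L_t:=\alpha L_{t-1}+\lambda_t$ and $L_t^\theta:=\alpha L_{t-1}^\theta+\lambda_t^\theta$
> end for

For a fixed $a>0$, put
$$J_t(\theta)=L_t^\theta+a\|\theta\|^2,\qquad J_t^*=\min_\theta J_t(\theta),\qquad R_t=L_t-J_t^*.$$
We call $R_t$ the *regret* and write $R_t^+=\max\{R_t,0\}$. Theorem 1 of [1] gives a strategy with $R_t\le G$ for all $t$, where
$$G=\frac k2\ln\left(1+\frac{(d-1)B^2}{8a(1-\alpha)}\right).$$
Its proof ([1], Section 6) shows that, for all signals and outcomes,
$$\int_{\mathbb R^k} e^{-(J_t(\theta)-J_t^*)}\,d\theta\ \ge\ (\pi/a)^{k/2}e^{-G}.\tag{1}$$

We define the *price of forgetting* as
$$V(\alpha,B)=\inf_{\text{Learner}}\ \sup_{\text{Nature}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^TR_t,$$
where the infimum is over deterministic strategies. We also write
$$c_\alpha=\frac{\ln(1/\alpha)}{1-\alpha},\qquad h=\frac{\ln2}{\ln(1/\alpha)}.$$
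Thus $c_\alpha\to1$ as $\alpha\to1$, and $h$ is the *half-life* of the discount.

The function $\theta\mapsto\lambda(y,\sigma(\theta,x))$ is smooth, convex and non-negative. It satisfies
$$\lambda(y,\sigma(\theta,x))\le\ln d+\max_{i,j}(\theta_i-\theta_j)'x.\tag{2}$$
If the score of class $p$ exceeds every other score by at least $z$, then
$$\lambda(e_p,\sigma(\theta,x))\le\ln\big(1+(d-1)e^{-z}\big)\le de^{-z}.\tag{3}$$

A trial is *idle* if $x_t=0$ and $y_t$ is uniform. Every expert has zero loss on an idle trial.

## 3. Theoretical Bounds

Our main result is the following lower bound.

**Theorem 1.** *Let $n\ge2$ or $d\le3$. There are constants $C$ and $M_0$, depending only on $n$, $d$ and $a$, with the following property. If $M=\min\{B,1/(1-\alpha)\}\ge M_0$, then Nature has a strategy ensuring*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TR_t\ \ge\ k-\frac{C}{\ln\ln M}.$$

It is matched by the Aggregating Algorithm with Discounting (AAD).

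**Theorem 2.** *Let*
$$\kappa=\min\left\{k,\ \frac k2+\frac{(k+1)B}{8}\sqrt{\frac{nk}{a\alpha}}\right\}.$$
*For all $n$, $d$ and $T$, the AAD with the Gaussian prior of [1] satisfies*
$$(1-\alpha)\sum_{t=1}^{T-1}R_t+R_T\ \le\ \kappa\,(T-1)\ln\frac1\alpha+G.$$

**Corollary 1.** *For all $n$, $d$, $\alpha$ and $B$ we have $V(\alpha,B)\le kc_\alpha$. If $n\ge2$ or $d\le3$, then*
$$\lim_{\alpha\to1,\ B\to\infty}V(\alpha,B)=k,\tag{4}$$
*whatever the relative speed of the two limits. For all $n$, $d$ and $B$,*
$$\frac k2\le\liminf_{\alpha\to1}V(\alpha,B)\le\limsup_{\alpha\to1}V(\alpha,B)\le\frac k2+\frac{(k+1)B}{8}\sqrt{\frac{nk}{a}}.\tag{5}$$

At the cost of replacing $k$ by $k+1$, Learner can control the positive part of the regret while nearly keeping the guarantee of [1].

**Theorem 3.** *There is a strategy for Learner, not depending on $B$, such that for all $T$*
$$(1-\alpha)\sum_{t=1}^TR_t^+\le(k+1)\,T\ln\frac1\alpha+G+\ln(k+1)\tag{6}$$
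*and*
$$R_T\le G+\ln(k+1+R_T^+).\tag{7}$$
*In particular, for every $r>0$ the set $\{t:R_t\ge r\}$ has upper density at most $(k+1)c_\alpha/r$.*

The next theorem holds for every fixed discount.

**Theorem 4.** *Let $k>d$, $\alpha\in(0,1)$, $r>0$ and $\varepsilon>0$. For all sufficiently large $B$:*

*(a) Nature has a strategy ensuring*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TR_t\ge\min\left\{\frac{\ln2}{1-\alpha},\ (k-d)c_\alpha\right\}-\varepsilon;$$

*(b) Nature has a strategy ensuring that $\{t:R_t\ge r\}$ has lower density at least*
$$\min\left\{1,\ (k-d)\left(\frac1{r+1}-\frac1h\right)\right\}-\varepsilon.$$

Thus, for large $n$, strong signals and $k\le r\ll h$, the optimal frequency of regret at least $r$ is about $k/r$. Letting $r$ grow in (b) shows that (6) has no analogue for higher powers. If $k>d$ and $p>1$, Learner cannot keep the long-run average of $(R_t^+)^p$ below a bound independent of $\alpha$ and $B$.

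For two classes, the prediction $(1/2,1/2)$ guarantees $R_t\le\ln2/(1-\alpha)$. Combining this with Corollary 1 and Theorem 4(a) locates the half-life below which nothing better is possible.

**Corollary 2.** *If $d=2$ and $n\ge3$, then for every $\alpha\in(0,1)$*
$$\min\left\{1,\frac{n-2}h\right\}\ \le\ \frac{1-\alpha}{\ln2}\,\sup_{B>0}V(\alpha,B)\ \le\ \min\left\{1,\frac nh\right\}.$$

**Remark 1.** The lower bounds also hold in the log-loss game, where outcomes must be vertices. Our strategies use other outcomes only on idle trials. On such a trial Nature can instead choose the class with the smallest predicted probability. Every expert then loses $\ln d$ and Learner loses at least $\ln d$, so the proofs apply after subtracting $\ln d$ from both.

**Remark 2.** The experts in the proof of Theorem 1 have norms tending to zero as $M\to\infty$. The theorem therefore also holds for unpenalised regret against a ball of any fixed radius centred at the origin, as in [12], with constants depending on the radius in place of $a$.

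## 4. Aggregating Algorithm with Discounting

In this section we prove Theorem 2. The function $\gamma\mapsto e^{-\lambda(y,\gamma)}$ is a multiple of a weighted geometric mean and hence concave. So for any probability measure $P$ on experts, the prediction $\gamma_t=\int\sigma(\theta,x_t)P(d\theta)$ satisfies
$$\int e^{\lambda_t-\lambda_t^\theta}\,P(d\theta)\le1\tag{8}$$
for every outcome. This is the mixability of the game. The AAD takes $P$ with density proportional to $\exp(-\alpha L_{t-1}^\theta-a\|\theta\|^2)$.

For $\eta>0$ put
$$I_t(\eta)=\int e^{-\eta(J_t(\theta)-J_t^*)}\,d\theta.$$

**Lemma 1.** *The function $\eta^kI_t(\eta)$ is non-decreasing. Moreover, $I_t(\alpha)\le\alpha^{-\kappa}I_t(1)$.*

**Proof.** Let $\theta^*$ minimise $J_t$. The substitution $\theta=\theta^*+v/\eta$ gives
$$\eta^kI_t(\eta)=\int\exp\Big(-\eta\big(J_t(\theta^*+v/\eta)-J_t(\theta^*)\big)\Big)\,dv.$$
The integrand is non-decreasing in $\eta$, because difference quotients of a convex function are monotone. This proves the first claim and gives $I_t(\alpha)\le\alpha^{-k}I_t(1)$. The other term in the definition of $\kappa$ comes from Lemma 5 in the Appendix. □

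**Proof of Theorem 2.** By (8),
$$\lambda_t\le\ln\int e^{-\alpha L_{t-1}^\theta-a\|\theta\|^2}d\theta-\ln\int e^{-J_t(\theta)}d\theta.$$
For $t=1$ the first integral equals $(\pi/a)^{k/2}$. For $t\ge2$, Lemma 1 bounds it by
$$\int e^{-\alpha J_{t-1}(\theta)}d\theta\le\alpha^{-\kappa}e^{(1-\alpha)J_{t-1}^*}\int e^{-J_{t-1}(\theta)}d\theta.$$
Summing over $t$ and applying (1) at time $T$, we obtain
$$\sum_{t=1}^T\lambda_t\le\kappa(T-1)\ln\frac1\alpha+(1-\alpha)\sum_{t=1}^{T-1}J_t^*+J_T^*+G.$$
Since $\lambda_t=L_t-\alpha L_{t-1}$, the left-hand side equals $(1-\alpha)\sum_{t<T}L_t+L_T$. □

We have $R_T\ge-J_T(0)\ge-\ln d/(1-\alpha)$. Theorem 2 therefore gives $V(\alpha,B)\le\kappa c_\alpha$, which proves the upper bounds in Corollary 1.

## 5. Strategy for Nature

This section prepares the proof of Theorem 1. The first lemma turns undiscounted gains on blocks of trials into average discounted regret. The expert chosen for a block must also pay the discounted loss that it inherits from the past.

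**Lemma 2.** *Let $0=t_0<t_1<\dots$ satisfy $\limsup_i t_i/i\le\tau$, and let $\Delta,\varepsilon\ge0$. Suppose that there are a bounded sequence $A_i$ and experts $\vartheta(i)$ with $a\|\vartheta(i)\|^2\le\varepsilon$ such that, for all $i\ge1$,*
$$\sum_{t=t_{i-1}+1}^{t_i}\lambda_t\ \ge\ A_i\ \ge\ \Delta+L_{t_{i-1}}^{\vartheta(i)}+\sum_{t=t_{i-1}+1}^{t_i}\lambda_t^{\vartheta(i)}.$$
*Then*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TR_t\ge\frac{\Delta}{(1-\alpha)\tau}-\varepsilon.$$

**Proof.** Let $t_m\le T<t_{m+1}$. Since losses are non-negative and the $A_i$ are bounded,
$$(1-\alpha)\sum_{t=1}^TL_t=\sum_{s=1}^T(1-\alpha^{T-s+1})\lambda_s\ge\sum_{i=1}^m(1-\alpha^{m-i+1})A_i=\sum_{i=1}^mA_i-O(1).$$
For $t_{i-1}<t\le t_i$ we have $J_t^*\le L_t^{\vartheta(i)}+\varepsilon$. Summing geometric series gives
$$(1-\alpha)\sum_{t=t_{i-1}+1}^{t_i}L_t^{\vartheta(i)}\le L_{t_{i-1}}^{\vartheta(i)}+\sum_{t=t_{i-1}+1}^{t_i}\lambda_t^{\vartheta(i)}\le A_i-\Delta.$$
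We use this for $i=1,\dots,m+1$ and obtain
$$(1-\alpha)\sum_{t=1}^TR_t\ge m\Delta-(1-\alpha)\varepsilon T-O(1).$$
Finally, $T\le(\tau+o(1))m$. □

We say that $\theta$ *ranks $(p,q)$ first at $x$ with gap $z$* if
$$(\theta_p-\theta_q)'x=z\ge0\quad\text{and}\quad\theta_q'x\ge\theta_i'x\ \text{ for all }i\ne p.$$
The next lemma shows that $k$ such gaps can be prescribed independently.

**Lemma 3.** *Let $n\ge2$ or $d\le3$. There are constants $\mu\in(1,2]$ and $C_1$, pairs of distinct classes $(p_j,q_j)$, and vectors $v_j$ with $\|v_j\|_\infty\le1$, $j=1,\dots,k$, with the following property. For every $s>0$ and all $z_1,\dots,z_k\in[s,\mu s]$, some expert $\theta$ with $\|\theta\|\le C_1s$ ranks $(p_j,q_j)$ first at $v_j$ with gap $z_j$, for every $j$.*

**Proof.** We first choose an expert $\theta^\circ$, the pairs and the vectors so that:

(i) under $\theta^\circ$, the scores at $v_j$ put $p_j$ strictly first and $q_j$ strictly second;

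(ii) the linear map $U\theta=\big((\theta_{p_j}-\theta_{q_j})'v_j\big)_{j=1}^k$ is invertible.

For $n\ge2$ take $\theta_l^\circ=\big(l-d,\ (d^2-l^2)/2,\ 0,\dots,0\big)'$. Fix $i<d$. At the vector $(i+\frac14,1,0,\dots,0)'$, the score of class $l$ is $-\frac12(l-i-\frac14)^2$ plus a term independent of $l$. So $i$ is strictly first and $i+1$ is strictly second. The same holds in a neighbourhood of this vector. Choose a basis of $\mathbb R^n$ in that neighbourhood and assign the pair $(i,i+1)$ to each of its elements. Doing this for all $i<d$ gives $k$ vectors. If $U\theta=0$, then $\theta_i=\theta_{i+1}$ for all $i<d$, and so $\theta=0$.

For $n=1$ and $d=2$ take $\theta_1^\circ=1$ and $v_1=1$ with the pair $(1,2)$. For $n=1$ and $d=3$ take $\theta_1^\circ=1$ and $\theta_2^\circ=-1$. Use $v_1=1$ with the pair $(1,3)$ and $v_2=-1$ with the pair $(2,3)$.

Now multiply the $v_j$ by positive factors so that $\|v_j\|_\infty\le1$ and $U\theta^\circ=(s_0,\dots,s_0)$ for some $s_0>0$. By continuity, if $\mu>1$ is close enough to $1$, then (i) holds for $U^{-1}z$ whenever $z\in[s_0,\mu s_0]^k$. Multiplying these experts by $s/s_0$ proves the lemma. □

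For a positive integer $Z$, let $\mathcal N$ be the set of integers in $[e^Z,e^{\mu Z}]$. Then
$$S:=\sum_{N\in\mathcal N}\frac1N\ \ge\ \ln\frac{\lfloor e^{\mu Z}\rfloor+1}{\lceil e^Z\rceil}\ \ge\ (\mu-1)Z-1.\tag{9}$$
A *probe* of length $N$ with signal $x$ and pair $(p,q)$ consists of $N$ trials with signal $x$. The first $N-1$ outcomes are $e_p$ and the last one is $e_q$.

**Lemma 4.** *If $\mathcal N$ is non-empty, Nature can play a probe of some length $N\in\mathcal N$ on which Learner's undiscounted loss is at least $\ln N+\ln S$. An expert that ranks $(p,q)$ first at $x$ with gap $z$ has undiscounted loss at most*
$$z+Nde^{-z}\tag{10}$$
*on this probe.*

**Proof.** Number the trials of the probe from $1$. Put $P_N=\prod_{s\le N}\gamma_s^{(p)}$, with $P_0=1$, and $Q_N=P_{N-1}\gamma_N^{(q)}$. After seeing $\gamma_N$, Nature plays $e_q$ and stops if $N\in\mathcal N$ and $Q_N\le1/(NS)$. Otherwise it plays $e_p$.

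If it had not stopped by trial $\max\mathcal N$, we would have $\sum_{N\in\mathcal N}Q_N>1$. This is impossible, because $0\le Q_N\le P_{N-1}-P_N$ for every $N$. So Nature stops, and Learner's loss is $-\ln Q_N\ge\ln N+\ln S$.

The expert's loss on $e_q$ equals its loss on $e_p$ plus $z$. Thus (10) follows from (3). □

The bound (10) equals $\ln N+d$ at $z=\ln N$. It grows only linearly when the gap increases, but exponentially when the gap decreases.

## 6. Proof of Lower Bounds

### 6.1. Strong Signals

We prove Theorem 1. Put $Z=\lfloor\frac13\ln M\rfloor$, so that $B\ge e^{3Z}$ and $1-\alpha\le e^{-3Z}$. We assume throughout that $Z$ is large in terms of $n$, $d$ and $a$. Let
$$w=\left\lceil\frac{\ln(12kZ)}{1-\alpha}\right\rceil,\qquad \bar w=\left\lceil\frac{4Z}{1-\alpha}\right\rceil.$$
Then $\alpha^w\le1/(12kZ)$ and $\alpha^{\bar w}\le e^{-4Z}$. Nature repeats the following *epoch* forever.

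> for $c=0,\dots,Z-1$ (round $c$)
> &emsp;for $j=1,\dots,k$
> &emsp;&emsp;play the probe of Lemma 4 with signal $B\mu^{-c}v_j$ and pair $(p_j,q_j)$
> &emsp;end for
> &emsp;play $w$ idle trials
> end for
> play $\bar w$ idle trials, counted as part of the last round

All signals respect the bound $B$. We apply Lemma 2 with the rounds as blocks.

Fix a round $c$ in some epoch, and let $N_1,\dots,N_k$ be the lengths of its probes. On this round Learner loses at least
$$A=\sum_{j=1}^k\ln N_j+k\ln S.$$
These numbers are bounded uniformly over the rounds.

Since $\ln N_j\in[Z,\mu Z]$, we may apply Lemma 3 with $s=\mu^cZ/B$ and $z_j=\mu^c\ln N_j/B$. Let $\vartheta$ be the resulting expert. Its norm is at most $C_1Z2^Ze^{-3Z}$, so $a\|\vartheta\|^2\le1/Z$. At the signal of probe $j$ in round $c'$ of any epoch, $\vartheta$ ranks $(p_j,q_j)$ first with gap
$$\mu^{c-c'}\ln N_j.\tag{11}$$
We bound the losses of $\vartheta$ in three parts.

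*The current round.* Here the gaps are $\ln N_j$. By (10), the undiscounted loss is at most $\sum_j\ln N_j+kd$.

*Earlier rounds of the same epoch.* In round $c-i$, where $i\ge1$, the gaps (11) lie in $[\mu Z,\,2^{i+1}Z]$. Every probe has length at most $e^{\mu Z}$. By (10), each probe therefore costs at most $2^{i+1}Z+d\le3\cdot2^iZ$. At least $iw$ idle trials separate these probes from the current round. Their contribution to the inherited loss is at most
$$\sum_{i\ge1}3kZ\,2^i\,(12kZ)^{-i}\le\sum_{i\ge1}2^{-i}=1.$$

*Earlier epochs.* All gaps (11) lie in $[0,2^ZZ]$. By (10), the undiscounted loss on one epoch is at most $kZ(2^ZZ+de^{2Z})\le e^{3Z}$. At least $i\bar w$ idle trials separate the probes of the $i$-th previous epoch from the current round. These epochs contribute at most $\sum_{i\ge1}e^{3Z}e^{-4Zi}\le1$.

Hence the condition of Lemma 2 holds with
$$\Delta=k\ln S-kd-2,\qquad\varepsilon=1/Z.$$
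An epoch has $Z$ rounds and at most $Z(ke^{2Z}+w)+\bar w$ trials. We can therefore take $\tau=ke^{2Z}+w+\bar w/Z$, which satisfies
$$(1-\alpha)\tau\le(ke^{2Z}+2)e^{-3Z}+\ln(12kZ)+4\le\ln(12kZ)+5.$$
Lemma 2 and (9) now give
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TR_t\ \ge\ \frac{k\ln\big((\mu-1)Z-1\big)-kd-2}{\ln(12kZ)+5}-\frac1Z\ =\ k-O\!\left(\frac1{\ln Z}\right).$$
Since $\ln Z=\ln\ln M+O(1)$, this proves Theorem 1. Together with $V\le kc_\alpha$, it also proves (4). □

### 6.2. Weak Signals

We prove the first inequality in (5) by combining Lemma 2 with Shtarkov's argument [7]. Fix $B$ and $\delta>0$, and let $\Theta_\delta=[-\delta,\delta]^k$. Constants in this subsection may depend on $n$, $d$, $B$ and $\delta$, but not on $\alpha$.

At the signal $Bf_l$, the prediction of $\theta$ depends only on the $l$-th coordinates of $\theta_1,\dots,\theta_{d-1}$. Experts in $\Theta_\delta$ can therefore output any distribution from a fixed neighbourhood $\mathcal P$ of the uniform one, independently for $l=1,\dots,n$.

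Let $N=\lceil1/(1-\alpha)\rceil$. For a sequence $\mathbf y$ of $N$ vertices with class counts $N_1,\dots,N_d$, put $\hat P(\mathbf y)=\prod_i(N_i/N)^{N_i}$. By Stirling's formula, the sum of $\hat P$ over the sequences with given positive counts is at least a positive constant times $N^{-(d-1)/2}$. The number of count vectors with $(N_i/N)_i\in\mathcal P$ is of order $N^{d-1}$. So, for large $N$, the sum of $\hat P$ over the corresponding sequences is at least $c_0N^{(d-1)/2}$, where $c_0>0$.

Given the past, Learner's strategy defines a probability distribution on the outcomes of a run of $N$ trials with signal $Bf_l$. One of the sequences above thus has probability at most $\hat P(\mathbf y)/(c_0N^{(d-1)/2})$, and Nature plays it.

A block consists of one such run for each $l$, followed by a pause. Choose $\vartheta\in\Theta_\delta$ that predicts the empirical distribution of each run. Learner's loss on the block exceeds that of $\vartheta$ by at least $\frac k2\ln N+n\ln c_0$. By (2), the discounted loss of every expert in $\Theta_\delta$ is always at most $C_2N$ for a constant $C_2\ge1$. A pause of $\lceil N\ln(C_2N)\rceil$ idle trials reduces it to at most $1$.

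Lemma 2 applies with $\Delta=\frac k2\ln N-O(1)$, $(1-\alpha)\tau=\ln N+O(1)$ and $\varepsilon=ak\delta^2$. We let $\alpha\to1$ and then $\delta\to0$. This completes the proof of Corollary 1. □

### 6.3. Fixed Discount

We prove Theorem 4. The condition $k>d$ implies $n\ge2$. Put $m=(n-1)(d-1)=k-d+1$. Let $g$ and $b$ be positive integers, and set
$$K=b\,2^{b+1},\qquad\tau=\max\left\{bg,\ \left\lceil\frac{b\ln2+2\ln b}{(k-d)\ln(1/\alpha)}\right\rceil\right\}.$$
Then
$$\alpha^{(m-1)\tau}\le b^{-2}2^{-b},\qquad\lim_{b\to\infty}\frac{bg}\tau=\min\left\{1,\frac{g(k-d)}h\right\}.\tag{12}$$

*Experts and queries.* For $u=(u_{i,l})\in[0,1]^m$, where $i<d$ and $l<n$, define $\theta(u)$ by $\theta_d=0$ and
$$\theta_i-\theta_{i+1}=\frac{2dK}B\,\big(2i+u_{i,1},\ \dots,\ 2i+u_{i,n-1},\ -1\big)'.$$
A *query* of the coordinate $(i,l)$ at a threshold $z\in[0,1]$ is the signal
$$x=\frac B{2d}\big(f_l+(2i+z)f_n\big).$$
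It satisfies $\|x\|_\infty\le B$ and
$$(\theta_j-\theta_{j+1})'x=K\big(2(j-i)+u_{j,l}-z\big).$$
This difference is at most $-K$ for $j<i$ and at least $K$ for $j>i$. The leading class is therefore $i$ if $u_{i,l}>z$ and $i+1$ if $u_{i,l}<z$. In both cases its lead is at least $K|u_{i,l}-z|$. By (2), the loss of any $\theta(u)$ on any query is at most $\ln d+2d^2K\le3d^2K$.

*The strategy.* Nature divides time into slots of $\tau$ trials and assigns the slots to the $m$ coordinates cyclically. In a slot for $(i,l)$ it starts with the interval $[0,1]$. On trials $g,2g,\dots,bg$ of the slot it queries the midpoint of the current interval. It then plays whichever of $e_i$ and $e_{i+1}$ has the smaller predicted probability. It keeps the upper half of the interval after $e_i$ and the lower half after $e_{i+1}$. All other trials are idle. Learner loses at least $\ln2$ on each query.

*The best expert.* Call the midpoint of the final interval the *value* of the slot. It is on the correct side of each threshold used in that slot, at a distance of at least $2^{-b-1}$.

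Given a trial $t$, let each coordinate of $u$ be the value of its latest slot, counting the slot that contains $t$. Coordinates that have had no slot are set to $0$. By (3), $\theta(u)$ loses at most $de^{-b}$ on each query in the current slot and the preceding $m-1$ slots. All earlier queries are at least $(m-1)\tau$ trials old. By (12),
$$L_t^{\theta(u)}\le\frac{de^{-b}+3d^2K\alpha^{(m-1)\tau}}{1-\alpha}\le\frac{de^{-b}+6d^2/b}{1-\alpha}.$$
If $B$ is large enough in terms of $b$, then $a\|\theta(u)\|^2\le1/b$ for all $u$. Consequently
$$R_t\ge L_t-\varepsilon_b\quad\text{for all }t,\qquad\text{where }\varepsilon_b\to0\text{ as }b\to\infty.\tag{13}$$

*Part (a).* Take $g=1$. Learner loses at least $\ln2$ on $b$ trials of every slot. So the lower limit of the averages of $L_t$ is at least $\frac{b}{\tau}\cdot\frac{\ln2}{1-\alpha}$. The claim follows from (12) and (13) on choosing $b$ large.

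*Part (b).* We may assume $h>r+1$, since otherwise the bound is not positive. Take $g=\lfloor h/(r+1)\rfloor\ge1$, so that $\alpha^{-g}\le2^{1/(r+1)}$. The inequality $1/(e^x-1)\ge1/x-1/2$ for $x>0$ gives
$$\ln2\sum_{i\ge1}\alpha^{ig}=\frac{\ln2}{\alpha^{-g}-1}\ge r+1-\frac{\ln2}2>r+\frac12.$$
Choose $i_0$, independently of $b$, such that $\ln2\sum_{i=1}^{i_0}\alpha^{ig}\ge r+\frac12$.

On trials $i_0g,\dots,bg$ of any slot, the $i$-th latest query is fewer than $ig$ trials old for each $i\le i_0$. On these trials $L_t\ge r+\frac12$, and so $R_t\ge r$ once $\varepsilon_b\le\frac12$. They have density at least $(b-i_0)g/\tau$. The claim follows from (12) and $g/h\ge1/(r+1)-1/h$. □

## 7. Prediction Strategy

In this section we prove Theorem 3. The strategy places weights on pairs consisting of an expert and a learning rate $\eta\in(0,1]$. As in [18], the prediction gives each pair an extra factor $\eta$. The prior factor $\eta^k$ is chosen to match Lemma 1. All double integrals below are over $(0,1]\times\mathbb R^k$.

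**Algorithm**

> Parameters: $a>0$ and $\alpha\in(0,1)$
> for $t=1,2,\dots$
> &emsp;read $x_t$
> &emsp;$W_t(\eta,\theta):=\eta^k\exp\big(\eta(\alpha L_{t-1}-\alpha L_{t-1}^\theta-a\|\theta\|^2)\big)$
> &emsp;output $\gamma_t:=\iint\eta\,W_t\,\sigma(\theta,x_t)\,d\theta\,d\eta\ \Big/\iint\eta\,W_t\,d\theta\,d\eta$
> &emsp;read $y_t$ and update the losses
> end for

**Proof of Theorem 3.** Define
$$\Psi_t=\iint\eta^ke^{\eta(L_t-J_t(\theta))}\,d\theta\,d\eta=\int_0^1H_t(\eta)e^{\eta R_t}\,d\eta,$$
where $H_t(\eta)=\eta^kI_t(\eta)$ is non-decreasing by Lemma 1. Note that $\Psi_0=\iint W_1\le(\pi/a)^{k/2}$.

*A trial does not increase the total weight.* For $x>0$ and $\eta\in(0,1]$ we have $x^\eta\le1-\eta+\eta x$. We combine this with (8), applied to the $\theta$-marginal of the measure proportional to $\eta W_t$:
$$\Psi_t=\iint W_t\,e^{\eta(\lambda_t-\lambda_t^\theta)}\le\iint W_t\big(1-\eta+\eta e^{\lambda_t-\lambda_t^\theta}\big)\le\iint W_t.\tag{14}$$

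*The effect of discounting.* Since $a\|\theta\|^2\ge\alpha a\|\theta\|^2$, a change of variable in $\eta$ gives
$$\iint W_{t+1}\le\iint\eta^ke^{\alpha\eta(L_t-J_t(\theta))}=\alpha^{-(k+1)}\int_0^\alpha H_t(\eta)e^{\eta R_t}\,d\eta.$$
The last integral is at most $\Psi_t$. Because $H_t$ is non-decreasing, shifting the interval of integration by $1-\alpha$ shows that it is also at most $e^{-(1-\alpha)R_t}\Psi_t$. Together with (14), this yields
$$\Psi_{t+1}\le\alpha^{-(k+1)}e^{-(1-\alpha)R_t^+}\,\Psi_t.\tag{15}$$

*A lower bound on the weight.* For $\eta\le1$ we have $I_t(\eta)\ge I_t(1)$. Hence (1) gives
$$\Psi_t\ge\Psi_0\,e^{-G}\int_0^1\eta^ke^{\eta R_t}\,d\eta.\tag{16}$$

To prove (6), let $s\le T$ be the last trial with $R_s>0$. If there is none, the claim is trivial. Restricting the integral in (16) to $[1-\alpha,1]$ gives
$$\Psi_s\ge\Psi_0\,e^{-G}\,e^{(1-\alpha)R_s}\,\frac{\alpha^{k+1}}{k+1}.$$
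On the other hand, (15) and $\Psi_1\le\Psi_0$ give
$$\Psi_s\le\Psi_0\,\alpha^{-(k+1)(s-1)}\exp\Big(-(1-\alpha)\sum_{t<s}R_t^+\Big).$$
Comparing the two bounds proves (6). The density bound follows by Markov's inequality.

To prove (7), apply Jensen's inequality to $x\mapsto x^\alpha$ and the probability density $\eta^ke^{-\eta a\|\theta\|^2}/\Psi_0$. This gives
$$\frac1{\Psi_0}\iint W_{t+1}\le\left(\frac{\Psi_t}{\Psi_0}\right)^\alpha.$$
By (14) and induction, $\Psi_t\le\Psi_0$ for all $t$. If $R_T\ge0$, then $e^{\eta R_T}\ge e^{R_T}\eta^{R_T}$, and (16) yields $e^{R_T-G}\le k+1+R_T$. If $R_T<0$, then (7) is immediate. □

## 8. Conclusions

On average over time, the logarithm in the bound of [1] can be removed, and the same algorithm achieves this. What remains is one nat per parameter. For $n\ge2$ or $d\le3$, no strategy can do better in the limit of long memory and strong signals. Larger regret can be made rare, but for $k>d$ its frequency cannot be made to decay faster than the reciprocal of its size, uniformly in $\alpha$ and $B$.

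The lower bounds rely on Nature's freedom to choose the signals, including zero signals, and we make no claim for a prescribed design. For $n=1$ and $d\ge4$ we have only placed the limiting price between $k/2$ and $k$. We also do not know whether the slow rate $1/\ln\ln M$ in Theorem 1 is the true one, or whether $k+1$ can be replaced by $k$ in Theorem 3.

## Appendix

The following lemma completes the proof of Lemma 1. It compares the third and second derivatives of the logistic loss, as in [19].

**Lemma 5.** *For every $t$,*
$$\ln\frac{I_t(\alpha)}{I_t(1)}\le\left(\frac k2+\frac{(k+1)B}8\sqrt{\frac{nk}{a\alpha}}\right)\ln\frac1\alpha.$$

**Proof.** Write $J=J_t$, let $\theta^*$ be its minimiser, and put $v=\theta-\theta^*$ and $\varphi(s)=J(\theta^*+sv)$.

Consider a single loss with signal $x$. Its second and third derivatives along this line are the variance and the third central moment of $v_i'x$, where $i$ is drawn from $\sigma(\theta^*+sv,x)$. The range of $v_i'x$ over $i$ is at most $\rho=\sqrt{2n}\,B\|v\|$. The penalty has a non-negative second derivative and a zero third derivative. Hence $|\varphi'''|\le\rho\varphi''$.

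Since $\varphi'(0)=0$, integration by parts gives
$$\varphi(1)-\varphi(0)=\int_0^1(1-s)\varphi''\,ds=\frac12\int_0^1\varphi''\,ds-\frac12\int_0^1s(1-s)\varphi'''\,ds\le\left(\frac12+\frac\rho8\right)\varphi'(1).$$
In other words,
$$J(\theta)-J^*\le\left(\frac12+\frac{\sqrt{2n}\,B}8\|v\|\right)v'\nabla J(\theta).\tag{17}$$

Let $E_\eta$ denote expectation under the density proportional to $e^{-\eta J}$, which has Gaussian tails. Since $\operatorname{div}v=k$ and $\operatorname{div}(\|v\|v)=(k+1)\|v\|$, integration by parts gives
$$\eta E_\eta\big[v'\nabla J\big]=k,\qquad\eta E_\eta\big[\|v\|\,v'\nabla J\big]=(k+1)E_\eta\|v\|.$$
Strong convexity gives $v'\nabla J\ge2a\|v\|^2$, so $E_\eta\|v\|\le\sqrt{k/(2a\eta)}$. For $\eta\in[\alpha,1]$, (17) therefore implies
$$\eta E_\eta(J-J^*)\le\frac k2+\frac{(k+1)B}8\sqrt{\frac{nk}{a\alpha}}.$$
The lemma follows from $\ln I_t(\alpha)-\ln I_t(1)=\int_\alpha^1E_\eta(J-J^*)\,d\eta$. □
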